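# How to Use Any Heuristic for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neel, Roth and Wu proposed attacking computationally hard problems in differential privacy with non-private heuristics. Accuracy may depend on the heuristic working, but privacy must be *robust* to its failure. Their robust algorithms require a heuristic that never returns a wrong answer, take time proportional to $1/\delta$, and lose polynomial factors in accuracy.

We obtain robust privacy for *every* heuristic, including one that lies adversarially, in time polynomial in $\log(1/\delta)$. With an untrusted SAT solver, we generate synthetic data for any efficiently computable query class with the error of private multiplicative weights, which is worst-case optimal up to logarithmic factors even for unbounded algorithms. With an untrusted optimization oracle, we learn any class that has a separator set of size $m$ to error $\tilde O(\sqrt{m/\varepsilon n})$ once $\varepsilon n\ge m^2$. We prove a matching black-box lower bound, which also separates robust from non-robust privacy. Finally, we make Markov chain heuristics private whether or not they mix, and we remove the main accuracy loss from the generic reduction of Neel, Roth and Wu.

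## 1 Introduction

The most general tools of differential privacy, such as the exponential mechanism [MT07] and private multiplicative weights [HR10], take exponential time. In practice, their hard steps are handed to a SAT solver, an integer programming solver or a Markov chain. Doing so voids the privacy proof. A solver that overlooks a solution changes the output distribution, and whether it overlooks that solution can depend on one person's record.

Neel, Roth and Wu [NRW19] asked for algorithms that are accurate when the heuristic works and private when it does not. Their main tool, the PRSMA reduction, has three limitations.

1. The heuristic must be *certifiable*: it may give up, but may never be wrong.
2. The running time grows like $1/\delta$, so $\delta$ cannot be negligible.
3. The underlying algorithm is run on about $\varepsilon n$ records with privacy parameter about $1/\sqrt{\varepsilon n}$, which costs polynomial factors in accuracy.

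They asked whether the costs in time and error are necessary. For the learning and synthetic data problems they study, we remove the first two limitations and the small privacy parameter. We also prove that, for learning, the error caused by subsampling cannot be avoided.

### 1.1 Overview of Our Results

#### 1.1.1 Definitions

A *heuristic* is an arbitrary map from problem instances to answers. An algorithm is *robustly* private if it is differentially private with every heuristic. As in [NRW19], accuracy is proved for a heuristic that answers correctly. Throughout, $\tilde O$ hides polylogarithmic factors in $n$, the dimensions, $1/\varepsilon$, $1/\delta$ and the inverse failure probability. The table omits such factors.

| Task and heuristic | Error in [NRW19] (certifiable, time $\propto 1/\delta$) | Error here (no certificates) |
|---|---|---|
| Learning, optimization oracle | $m^2/\sqrt{\varepsilon n}$ | $\sqrt{m/\varepsilon n}+m^{3/2}/\varepsilon n$ |
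| Learning, SAT solver or Markov chain | | $\sqrt{m/\varepsilon n}$ |
| Synthetic data for conjunctions on $d$ bits, optimization oracle | $d^{7/4}/(\varepsilon n)^{1/3}$ | $d^{5/4}/\sqrt{\varepsilon n}$ |
| Synthetic data for conjunctions on $d$ bits, SAT solver | | $d^{3/4}/\sqrt{\varepsilon n}$ |

#### 1.1.2 Learning and Optimization

Theorem 9 gives robustly private learners for classes with a separator set of size $m$, using an optimization oracle. It also covers all efficiently computable classes with $m$-bit descriptions, using a SAT solver. Theorem 10 uses a Markov chain whose mixing time is only conjectured.

Theorem 12 concerns the fully generic setting of PRSMA, in which the private algorithm is arbitrary and the heuristic is certifiable. It shows that the algorithm can be run with privacy parameter $1$ in place of $1/\sqrt{\varepsilon n}$.

#### 1.1.3 Synthetic Data Generation

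For any efficiently computable class of $2^m$ queries on $\{0,1\}^d$, Theorem 11 gives robustly private synthetic data with error $\tilde O(m^{1/2}d^{1/4}/\sqrt{\varepsilon n})$. For worst-case classes, no private algorithm does better by more than logarithmic factors [BUV14]. Distrusting the solver is therefore nearly free for this task.

#### 1.1.4 A Barrier Result

For learning, distrust has a price. A trusted optimization oracle gives error $\tilde O(m^2/\varepsilon n)$ [NRW19]. Theorem 13 shows that a robust black-box algorithm with polynomially many calls and negligible $\delta$ must have error $\tilde\Omega(\sqrt{m/\varepsilon n})$, even for certifiable heuristics. This matches our upper bound when $\varepsilon n\ge m^2$.

### 1.2 Additional Related Work

DualQuery [GGH+14] and its successors [VTB+20] tolerate arbitrary solvers by keeping private data away from them, but take time linear in the number of queries. Other oracle-efficient private learners include [NRVW20, BBD+24].

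Subsample-and-aggregate [NRS07] is private with any black box. It can be applied to a replicable learner [GKM21, BGH+23], but replicable agnostic learning needs a number of samples roughly quadratic in the dimension [BGH+23]. Our learners do not need disjoint subsamples to agree.

Privacy wrappers for untrusted numerical functions are studied in [LRSS25, SS25, AAS26], and for monotone functions in [BLMS26]. Accuracy on the full dataset requires $n^{\Omega(\log(1/\delta)/\varepsilon)}$ evaluations in general [LRSS25]. Dharangutte and Sanyal [DS26] privatize a learner by minimizing its output probabilities over subsamples, without computational efficiency.

We borrow several ideas. Releasing an output after a noisy test comes from [DL09]. Section 4.3 uses annealed importance sampling [Nea01]. Section 5 follows the game-based approach of [HLM12, HRU13, NRW19], with the separator perturbations of [SKS16]. Section 6 measures failures by how many records account for them, in the spirit of [FDY22, LRSS25, SS25]. Section 7 hides a few records that large calls cannot avoid, which is related to the query lower bounds in [LRSS25, SS25].

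## 2 Preliminaries

### 2.1 Differential Privacy Tools

Two datasets are *neighbors* if they differ in one position. An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[M(S)\in\Omega]\le e^\varepsilon\Pr[M(S')\in\Omega]+\delta$$
for all neighbors $S,S'$ and all events $\Omega$. Our target $\varepsilon$ is at most $1$. Besides post-processing and basic composition, we use three standard facts.

- **Group privacy.** If $S,S'$ differ in $t$ positions, then $\Pr[M(S)\in\Omega]\le e^{\varepsilon t}\Pr[M(S')\in\Omega]+te^{\varepsilon t}\delta$.
- **Advanced composition** [DRV10]. For $\delta_0\le1/e$, an adaptive composition of $k$ steps, each $(8k\ln(1/\delta_0))^{-1/2}$-private, is $(1,\delta_0)$-private.
- **Subsampling** [BBG18]. Running an $(\varepsilon_0,\delta_0)$-private algorithm on a uniformly random $p$ fraction of the records is $(p(e^{\varepsilon_0}-1),p\delta_0)$-private.

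### 2.2 Statistical Queries and Separator Sets

A query is a function $q:\mathcal X\to\{0,1\}$, and $q(S)$ is its average over $S$. A set $\{e_1,\dots,e_m\}\subseteq\mathcal X$ is a *separator set* for a class $\mathcal Q$ if the string $(q(e_1),\dots,q(e_m))$ determines $q\in\mathcal Q$. The *dual class* exchanges the roles of points and queries.

An *$(\alpha,\beta)$-minimizer* outputs, with probability at least $1-\beta$, a query with $q(S)\le\min_{q'}q'(S)+\alpha$. A synthetic data algorithm is *$(\alpha,\beta)$-accurate* if, with probability at least $1-\beta$, its output $\hat S$ satisfies $\max_q|q(\hat S)-q(S)|\le\alpha$.

Let $T$ be a random subsample of $b$ records of $S$. By Hoeffding's inequality, with probability at least $1-\beta$,
$$\max_{q\in\mathcal Q}|q(T)-q(S)|\le\sqrt{\ln(2|\mathcal Q|/\beta)/2b}.\tag{1}$$

### 2.3 Oracles and Oracle Efficient Algorithms

We use two oracle models. In both, the algorithm can evaluate $q(x)$ itself.

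- **Optimization model.** The class has a known separator set of size $m$. Given weighted points $(x_i,w_i)$, a perfect oracle returns a query minimizing $\sum_iw_iq(x_i)$.
- **SAT model.** Queries are named by the strings in $\{0,1\}^m$, the domain is $\{0,1\}^d$, and a given circuit computes $q(x)$. A perfect oracle decides satisfiability.

A *heuristic* $\mathcal O$ is any function from instances to answers or $\bot$. It is *certifiable* if every answer other than $\bot$ is correct. An algorithm is *oracle-efficient* if it runs in polynomial time with every heuristic, counting each call as one step.

Randomized heuristics are covered too: caching their answers turns them into random functions that are independent of the data. A heuristic sees only its instance and keeps no memory between calls. Privacy refers to the output and not to the running time. We treat real arithmetic as exact, since polynomially many bits of precision change the output distribution by an amount that can be absorbed into $\delta$.

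## 3 A Robustly Private Reduction for Arbitrary Heuristics

A *sampler* takes a dataset $T\in\mathcal X^b$ and a data-independent random seed $\omega$, and may call $\mathcal O$. For fixed $\omega$ and $\mathcal O$, it outputs each $y$ in a finite set $\mathcal Y$ with some probability $p_T(y)$. With the remaining probability it outputs $\bot$.

**Definition 1.** A *swap test* is a randomized procedure that takes neighbors $T,T'$ and an output $y$, and accepts with some probability $a(T,T',y)$. For every seed and every heuristic, it must satisfy
$$p_T(y)\,a(T,T',y)=p_{T'}(y)\,a(T',T,y).\tag{2}$$

**Definition 2.** A sampler and its swap test are *smooth* for $\mathcal O$ if the following hold, with probabilities taken over both the seed and the output.

- On every $T$, the sampler outputs $\bot$ with probability at most $1/4$.
- For all neighbors $T,T'$, the sampler on $T$ outputs some $y\in\mathcal Y$ with $a(T,T',y)<1/6$ with probability at most $1/(100b)$.

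Privacy will use only (2). Smoothness is needed only for accuracy.

We arrange the records in an array with $b$ rows and $K$ columns. A *selection* $z\in[K]^b$ picks one cell in each row and defines a subsample $S[z]$.

For a fixed $y$, one step of the *swap walk* from $z$ proposes a uniformly random cell $(j,k)$. Let $z'$ be $z$ with its $j$th entry set to $k$. The walk moves to $z'$ if $z'\neq z$ and the swap test accepts $(S[z],S[z'],y)$. Otherwise it stays at $z$.

Fix integers $L\ge100$ and $w=\lceil48b\ln(bL)\rceil$, and let $H=(L+1)w$. In a walk $z_0,z_1,\dots$, time $s$ is *stuck* if some row has the same entry throughout $z_s,\dots,z_{s+w}$. The *cost* of the walk is
$$F=\frac1w\,\#\{0\le s<Lw:\ s\text{ is stuck}\}\in[0,L].$$
It is determined by the first $H$ steps.

> **Swap-and-Release**
>
> **Given:** A sampler on $b$ records, its swap test, and $L$.
> **Input:** A dataset $S\in\mathcal X^n$.
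> **Output:** A pair $(\omega,y)$, or $\bot$.
>
> 1. Shuffle $S$ and fill a $b\times K$ array, where $K=\lfloor n/b\rfloor$. Draw the seed $\omega$.
> 2. Draw a uniform selection $z$ and run the sampler on $S[z]$ to get $y$. If $y=\bot$, output $\bot$.
> 3. Run $L^2$ independent swap walks from $z$, each for $H$ steps. Let $\bar F$ be their average cost.
> 4. Output $(\omega,y)$ with probability $\varphi(\bar F)$, where $\varphi(u)=\dfrac{1-1/L}{1+e^{u-L/2}}$. Otherwise output $\bot$.

### 3.1 Intuition and Proof Outline

Subsampling alone is not private, because some outputs may be possible only when a particular record is selected. PRSMA rules this out by making disjoint subsamples behave alike, which forces a tiny privacy parameter. We instead hold $y$ fixed and search, one swap at a time, for other subsamples that could have produced it. We release $y$ only if every record keeps getting swapped out.

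The difficulty is that this test also reads the data, through the same untrusted heuristic. Consider the cell in which two neighboring datasets differ.

1. If the initial selection avoids the cell, few walks ever propose it. The release probability then changes by a small factor (Lemma 3).
2. If the selection contains the cell and has low expected cost, a walk has a good chance of leaving the cell for a selection whose expected cost is almost as low. By reversibility, such selections carry much more total probability than the ones they came from (Lemma 4).

Neither step requires the swap walk to mix.

### 3.2 The Main Theorem

**Theorem 1.** If $L\ge2\ln(1/\delta)+9$ and $bK\ge100L^2w/\varepsilon$, then Swap-and-Release is $(\varepsilon,\delta)$-differentially private for every heuristic.

*Proof.* Fix the heuristic, the seed and the shuffle. We may assume that the arrays $S,S'$ differ in exactly one cell $c$. Let $\mathrm{In}$ be the set of selections that contain $c$, and let $\mathrm{Out}$ be the rest. Put $\rho=L^2w/(bK)\le\varepsilon/100$. We will use that $\varphi$ is decreasing and that $\ln\varphi$ and $\ln(1-\varphi)$ are $1$-Lipschitz.

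Fix $y\in\mathcal Y$ and let $\nu(z)=p_{S[z]}(y)$. By (2), the swap walk stays in the support of $\nu$ and is reversible with respect to $\nu$. For $z$ in that support, let $f(z)$ be the expected cost of a walk from $z$, and let $r(z)=\mathbb E\,\varphi(\bar F)$ be the release probability. Let $r'(z)$ be the release probability under $S'$.

**Lemma 2.** $\varphi(f(z))/2\le r(z)\le3\varphi(f(z))$.

*Proof.* Let $D=\bar F-f(z)$. It is a sum of $L^2$ independent centered terms, each with range $1/L$. Hence $\mathbb E|D|\le1/2$, and Hoeffding's lemma gives $\mathbb Ee^{|D|}\le2e^{1/8}<3$. The ratio $\varphi(\bar F)/\varphi(f(z))$ lies between $e^{-|D|}$ and $e^{|D|}$. Take expectations, using $\mathbb Ee^{-|D|}\ge e^{-1/2}>1/2$. ∎

**Lemma 3.** For $z\in\mathrm{Out}$, we have $r(z)\le e^{4\rho}r'(z)$ and $1-r(z)\le e^{4\rho}(1-r'(z))$.

*Proof.* Walks from $z$ under $S$ and $S'$ can be coupled to agree until $c$ is proposed. Their cost distributions are therefore within total variation distance $H/(bK)$.

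Switch the $L^2$ walks from $S$ to $S'$ one at a time. With the other walks fixed, a single cost moves $\bar F$ by at most $1/L$. It thus changes $\varphi(\bar F)$ and $1-\varphi(\bar F)$ by at most a factor $e^{1/L}$. So each switch changes either expectation by at most a factor $1+(e^{1/L}-1)H/(bK)$. The product of these factors is at most $\exp(2LH/(bK))\le e^{4\rho}$. ∎

**Lemma 4.**
$$\sum_{z\in\mathrm{In}}\nu(z)r(z)\le90\rho\sum_{z\in\mathrm{Out}}\nu(z)r(z)+\delta\sum_{z\in\mathrm{In}}\nu(z).$$

*Proof.* Let $z\in\mathrm{In}$. If $f(z)>L-3$, then Lemma 2 gives $r(z)\le3e^{3-L/2}\le\delta$. These selections account for the last term.

Now suppose $f(z)\le L-3$. Run an infinite walk from $z$, and let $\tau$ be its first time in $\mathrm{Out}$. Define $G=f(z_\tau)$ if $\tau\le H$, and $G=L$ otherwise. We claim that
$$\mathbb EG\le f(z)+1.\tag{3}$$

If $\tau>H$, every time below $Lw$ is stuck, so $F=L=G$. If $\tau\le H$, let $F^+$ be the cost of the shifted walk $z_\tau,z_{\tau+1},\dots$, and count the stuck times below $\tau+Lw$ in two ways.

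- There are at most $wF+\tau$ of them.
- There are at least $(\tau-w)+wF^+$ of them, because the row of $c$ makes every time below $\tau-w$ stuck.

Hence $F^+\le F+1$, and the strong Markov property gives (3).

By (3) and Markov's inequality, $G\le f(z)+2$ with probability at least $1/(f(z)+2)\ge1/L$. On this event $G<L$, so $\tau\le H$, and Lemma 2 gives
$$r(z_\tau)\ge\tfrac12e^{-2}\varphi(f(z))\ge r(z)/45.$$
Therefore
$$r(z)\le45L\;\mathbb E_z\big[r(z_\tau)\mathbf 1\{\tau\le H\}\big].\tag{4}$$

For $u\in\mathrm{Out}$ and $s\ge1$, reversing paths gives
$$\sum_{z\in\mathrm{In}}\nu(z)\Pr_z[\tau=s,\ z_s=u]=\nu(u)\Pr_u[z_1,\dots,z_s\in\mathrm{In}]\le\frac{\nu(u)}{bK},$$
since the first step from $u$ must propose $c$. Multiply (4) by $\nu(z)$, sum over $z$, and apply this bound for each $s\le H$. The coefficient of $\nu(u)r(u)$ is at most $45LH/(bK)\le90\rho$. ∎

We can now finish the proof of the theorem. The probability of releasing $y$ is $K^{-b}\sum_z\nu(z)r(z)$, and on $\mathrm{Out}$ the function $\nu$ is the same for both arrays. Sum Lemmas 3 and 4 over $y\in\Omega\subseteq\mathcal Y$. Since $\sum_yp_T(y)\le1$ for every $T$,
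$$\Pr_S[\Omega]\le(1+90\rho)e^{4\rho}\Pr_{S'}[\Omega]+\delta\le e^\varepsilon\Pr_{S'}[\Omega]+\delta.$$

It remains to treat $\bot$. The initial selection lies in $\mathrm{In}$ with probability $1/K$, so Lemma 3 gives $\Pr_S[\bot]\le e^{4\rho}\Pr_{S'}[\bot]+1/K$. Since $\Pr_{S'}[\bot]\ge1/L$ and $L/K\le\rho$, the right side is at most $e^{5\rho}\Pr_{S'}[\bot]$. Adding the two bounds covers every event. ∎

We next show that a smooth sampler usually passes the test.

**Theorem 5.** If the sampler is smooth for $\mathcal O$ and $K\ge2$, then Swap-and-Release outputs $\bot$ with probability at most $1/2$ on every dataset.

*Proof.* Call $(z,y)$ *mobile* if, in every row, at least half of the $K-1$ possible swaps are accepted with probability at least $1/6$. By smoothness, Markov's inequality and a union bound over the rows, Step 2 produces an immobile pair with probability at most $1/50$.

Given the array, $\omega$ and $y$, the initial selection has distribution proportional to $\nu$. This distribution is stationary for the walk, so the same bound holds at every time. Hence the probability that $y\ne\bot$ and more than half of $z_s,\dots,z_{s+w-1}$ are immobile is at most $1/25$.

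From a mobile state, any given row changes in the next step with probability at least $1/(24b)$. The probability that some row stays unchanged through $w/2$ mobile steps of the window is at most $be^{-w/(48b)}\le1/L$. So each time is stuck with probability at most $1/25+1/L$, and
$$\mathbb E[\bar F\,\mathbf 1\{y\ne\bot\}]\le L/20.$$

Finally, $1-\varphi(u)\le1/L+e^{-L/2}+2u/L$ for $u\ge0$. The probability of $\bot$ is therefore at most $1/4+2/L+1/10<1/2$. ∎

**Corollary 6.** For all $\varepsilon,\delta,\beta\in(0,1)$ and all $n$ with $\varepsilon n$ above a polylogarithmic threshold, there is a subsample size $b=\tilde\Omega(\varepsilon n)$ with the following property. Any oracle-efficient sampler on $b$ records with an oracle-efficient swap test yields an oracle-efficient, robustly $(\varepsilon,\delta)$-private algorithm. If the sampler is smooth for $\mathcal O$, then:

- the algorithm outputs $\bot$ with probability at most $\beta$;
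- every set of pairs $(\omega,y)$ is at most twice as likely under the algorithm as under the sampler run on a random subsample.

*Proof.* Let $J=\lceil\log_2(1/\beta)\rceil$. Run Swap-and-Release $J$ times independently with parameters $(\varepsilon/J,\delta/J)$, and return the first output other than $\bot$. Theorem 1 allows $L=O(\log(2J/\delta))$ and $b=\Omega(\varepsilon n/(JL^2\log(nL)))$. Each run either releases the sampler's output unchanged or withholds it. By Theorem 5, the first $i$ runs all output $\bot$ with probability at most $2^{-i}$. Both claims follow. ∎

Below the threshold, all of our error bounds are trivial.

## 4 Oracle Efficient Optimization

### 4.1 Building Swap Tests

Call a sampler *explicit* if its output is the sequence of outcomes of polynomially many coin tosses. The bias of each coin must be computed deterministically from $T$, the seed and the earlier outcomes, but may use $\mathcal O$ in any way. From now on, let $\delta_0=1/(400b)$.

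**Lemma 7.** Every oracle-efficient explicit sampler has an oracle-efficient swap test. If, with $\mathcal O$, the sampler is $(1,\delta_0)$-private except with probability $1/(200b)$ over the seed, then it is smooth for $\mathcal O$.

*Proof.* Whatever the heuristic does, we can compute $p_T(y)$ by replaying the outcomes $y$ on $T$ and multiplying their probabilities. The Metropolis rule $a=\min\{1,p_{T'}(y)/p_T(y)\}$ satisfies (2).

Fix a seed for which the sampler is private, and let $E=\{y:p_{T'}(y)<p_T(y)/6\}$. Then $p_T(E)\le(e/6)p_T(E)+\delta_0$, so $p_T(E)\le2\delta_0$. Adding the probability of a bad seed gives $1/(100b)$. ∎

We will need approximate counting in the following form.

**Fact** [Sto85, JVV86]. Given a circuit of description length at most $s$ that computes a nonnegative integer function $W$, a randomized algorithm with a SAT oracle can estimate $\sum_qW(q)$ within a factor $e^{\eta}$. It takes time $\mathrm{poly}(s,1/\eta,\log(1/\gamma))$. Except with probability $\gamma$, one seed works for all such circuits at once.

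The last statement follows from median amplification and a union bound. We call such a seed *good*, and we clock the algorithm so that it halts with every heuristic.

This gives an explicit sampler for the distribution proportional to $W$. Draw one bit at a time, in proportion to the estimated total weights of the two extensions of the current prefix. Use a fair coin if the estimates are invalid. With a perfect oracle and a good seed, each $m$-bit string receives its correct probability within a factor $e^{2m\eta}$.

### 4.2 Robustly Private Learners

Consider an objective $g_T(q)=b\,q(T)+h(q)$, where $h$ is a weighted sum of evaluations of $q$ that does not depend on $T$. This objective has sensitivity $1$.

**Lemma 8.** For $\lambda\in(0,1]$, each oracle model has an explicit *selector* whose output names a query. It runs in time polynomial in its input length and $1/\lambda$. With a perfect oracle, and a good seed in the SAT model, it is a composition of $k$ steps that are each $3\lambda$-private. In that case, with probability at least $1-\beta$, its query satisfies $g_T(q)\le\min g_T+E/\lambda$. The parameters are:

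- SAT model: $k=1$ and $E=m+1+\ln(1/\beta)$.
- Optimization model: $k=m$ and $E=m\ln(m/\beta)$.

*Proof.* In the SAT model, sample in proportion to $e^{-\lambda g_T(q)}$, after scaling and rounding the weights. Choose the precision so that every probability is correct within a factor $e^{\lambda/2}$. The exact distribution is $2\lambda$-private, so ours is $3\lambda$-private. Queries with excess above $E/\lambda$ have total probability at most $e^{\lambda/2}2^me^{-E}\le\beta$.

In the optimization model, choose the string $(q(e_1),\dots,q(e_m))$ one bit at a time. Let $B$ exceed the total absolute weight in $g_T$. For a prefix $u$, call the heuristic on $g_T$ with additional weight $B(1-2u_i)$ on $e_i$ for each $i\le|u|$. If it returns a query $q$ that matches $u$, set $v_T(u)=g_T(q)$. Otherwise set $v_T(u)=\infty$. Choose the next bit $\sigma$ with probability proportional to $e^{-\lambda v_T(u\sigma)}$, using a fair coin if both values are infinite.

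With a perfect oracle, $v_T(u)$ is the minimum of $g_T$ over queries that match $u$. Whether it is finite does not depend on $T$, and its finite values have sensitivity $1$. Each step is thus $2\lambda$-private. Also $v_T(u)=\min_\sigma v_T(u\sigma)$, so a step increases the value by more than $\ln(m/\beta)/\lambda$ with probability at most $\beta/m$. A union bound gives the error guarantee.

The final string is converted to a query by one more call, with weight only on the separator set. This call involves no private data. ∎

**Theorem 9.** There are oracle-efficient, robustly $(\varepsilon,\delta)$-private algorithms that, given a perfect oracle, are $(\alpha,\beta)$-minimizers for
$$\alpha=\tilde O\Big(\sqrt{\frac m{\varepsilon n}}\Big)\quad\text{(SAT model)},\qquad \alpha=\tilde O\Big(\sqrt{\frac m{\varepsilon n}}+\frac{m^{3/2}}{\varepsilon n}\Big)\quad\text{(optimization model)}.$$

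*Proof.* Use Lemma 8 with $h=0$ and $3\lambda=(8k\ln(1/\delta_0))^{-1/2}$. Make the probability of a bad seed at most $\min\{\beta,1/(200b)\}$. By advanced composition and Lemma 7, the selector is smooth for a perfect oracle. By (1), when it is run on a random subsample, its excess error on $S$ is
$$\tilde O\big(E\sqrt k/b+\sqrt{m/b}\big)$$
except with probability $3\beta$. Apply Corollary 6 and rescale $\beta$. In the SAT model, the term $m/b$ is dominated whenever the bound is nontrivial. ∎

### 4.3 Markov Chain Heuristics

A Markov chain does not reveal the probability of its final state, so Lemma 7 does not apply to it. We obtain a swap test by running the chain backwards.

Let $\mathcal Q=\{0,1\}^m$. For $\theta\in[0,1]$, put $u_{T,\theta}(q)=e^{-\theta b\,q(T)/4}$, and let $\pi_{T,\theta}$ be the distribution proportional to $u_{T,\theta}$. Suppose that for each $T$ and $\theta$ we can run a chain that is reversible for $\pi_{T,\theta}$. Reversibility needs no trust, because the Metropolis rule enforces it for any symmetric proposal. The heuristic part is a claim that these chains have mixing time at most $t_{\rm mix}$.

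**Theorem 10.** There is an algorithm that takes $\mathrm{poly}(n,t_{\rm mix},\log(1/\delta\beta))$ chain steps and is $(\varepsilon,\delta)$-private whether or not the claim is true. If the claim is true, it is an $(\alpha,\beta)$-minimizer for $\alpha=\tilde O(\sqrt{m/\varepsilon n})$.

*Proof.* Let $R=\lceil Cb^2\ln(2b)\rceil$ for a large constant $C$, and let $\xi=\beta/(1000bR)$. Let $P_i$ consist of $t_{\rm mix}\lceil\log_2(1/\xi)\rceil$ steps of the chain for $\theta=i/R$.

A *forward path* draws $q_0$ uniformly, and then $q_i\sim P_i(q_{i-1},\cdot)$ for $i=1,\dots,R$. A *reverse path* starts from a given $q_R$ and draws $q_{i-1}\sim P_i(q_i,\cdot)$. The weight of either path is
$$W=\exp\Big(-\frac b{4R}\sum_{i=0}^{R-1}q_i(T)\Big).$$
Multiplying the reversibility equations along a path gives
$$\Pr_{\rm fwd}[\text{path}]\cdot W=2^{-m}u_{T,1}(q_R)\Pr_{\rm rev}[\text{path}\mid q_R].\tag{5}$$

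*The sampler and its test.* Let $C_T$ be the weight of a forward path on $T$ whose coins are taken from the seed. The sampler draws a fresh forward path and outputs $q_R$ with probability $\min\{1,W/C_T\}$. Otherwise it outputs $\bot$. By (5), $p_T(q)=\bar p_T(q)\,c_T(q)$, where
$$\bar p_T(q)=2^{-m}u_{T,1}(q)/C_T,\qquad c_T(q)=\mathbb E_{\rm rev}\big[\min\{1,C_T/W\}\mid q_R=q\big].$$

To test $(T,T',q)$, draw a reverse path from $q$ on $T'$, with weight $W$, and accept with probability
$$\min\{1,\bar p_{T'}(q)/\bar p_T(q)\}\cdot\min\{1,C_{T'}/W\}.$$
Both sides of (2) then equal $\min\{\bar p_T(q),\bar p_{T'}(q)\}\,c_T(q)\,c_{T'}(q)$. Corollary 6 gives privacy with no assumption on mixing.

*Accuracy.* Assume the claim, and let $Z_{T,\theta}=2^{-m}\sum_qu_{T,\theta}(q)$. Except with probability $R\xi$, the $R$ states that enter $W$ can be coupled with independent samples from the distributions $\pi_{T,i/R}$. The index ranges over $0,\dots,R-1$ for a forward path and over $1,\dots,R$ for a reverse path.

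For these independent samples, $\mathbb E\ln W$ is a Riemann sum for
$$\ln Z_{T,1}=\int_0^1\frac{d}{d\theta}\ln Z_{T,\theta}\,d\theta.$$
The integrand is monotone and lies in $[-b/4,0]$, so the Riemann error is at most $b/(4R)$. By Hoeffding's inequality, paths in both directions satisfy $|\ln W-\ln Z_{T,1}|\le1/20$ except with probability $1/(500b)$.

The sampler therefore outputs $\bot$ with probability at most $1-e^{-1/10}+2/500<1/4$. Except with probability $1/(250b)$, both $C_T$ and $C_{T'}$ satisfy this estimate. In that case $\bar p_{T'}(q)/\bar p_T(q)\ge e^{-3/5}$ and $c_{T'}(q)\ge0.9$ for every $q$. Hence the sampler is smooth.

Finally, the law of $q_R$ is within $\xi$ of $\pi_{T,1}$. Under $\pi_{T,1}$, the excess error on $T$ is at most $4(m+\ln(1/\beta))/b$ with probability at least $1-\beta$. Apply (1) and Corollary 6, and rescale $\beta$. ∎

## 5 Robustly Private Synthetic Data Generation

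We apply the reduction once, to the entire play of the query release game. Applying it in every round would lose a further factor in the number of records.

**Theorem 11.** There are oracle-efficient, robustly $(\varepsilon,\delta)$-private synthetic data algorithms that are $(\alpha,\beta)$-accurate, given perfect oracles, for the following values of $\alpha$.

1. In the SAT model, $\alpha=\tilde O(m^{1/2}d^{1/4}/\sqrt{\varepsilon n})$.
2. In the optimization model, $\alpha=\tilde O(m^{3/4}m_2^{1/2}/\sqrt{\varepsilon n})$, provided that the dual class also has an oracle and a separator set of size $m_2$.

*Proof.* Close $\mathcal Q$ under negation. This adds one bit to a query's name. In the optimization model, the selector chooses this bit first, and it minimizes over negated queries by negating the weights.

*The data player.* We need distributions $P_t$ on $\mathcal X$, each determined by $q_1,\dots,q_{t-1}$, such that every sequence of $R$ queries satisfies
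$$\sum_{t=1}^Rq_t(P_t)\le\min_x\sum_{t=1}^Rq_t(x)+G\sqrt R.\tag{6}$$

In the SAT model, multiplicative weights gives $G=O(\sqrt d)$. By Section 4.1, we can sample its distributions within total variation distance $\alpha$.

In the optimization model, let $P_t$ be the law of the minimizer of
$$\sum_{s<t}q_s(x)+\sum_{i=1}^{m_2}\eta_if_i(x).$$
Here $f_1,\dots,f_{m_2}$ is the dual separator set and the $\eta_i$ are independent Laplace variables of scale $\sqrt R$. We identify points on which all queries agree, so the minimizer is almost surely unique.

We use the shifting argument of [SKS16, NRW19]. If $x$ is the unique minimizer in round $t$, adding $1-2f_i(x)$ to each $\eta_i$ makes it the unique minimizer in round $t+1$. Thus $P_{t+1}(x)\ge e^{-m_2/\sqrt R}P_t(x)$, and consecutive distributions are within total variation distance $m_2/\sqrt R$. By the be-the-leader lemma [KV05], playing $P_{t+1}$ in round $t$ has regret at most $\mathbb E\|\eta\|_1=m_2\sqrt R$. So (6) holds with $G=2m_2$.

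*The sampler.* Let $R=\lceil G^2/\alpha^2\rceil$ and $3\lambda=(8kR\ln(1/\delta_0))^{-1/2}$. In round $t$, draw a set $\hat S_t$ of $\tilde O(m/\alpha^2)$ points from $P_t$, using a fresh block of the seed. Then choose $q_t$ by running the selector on
$$g_T(q)=b\big(q(T)-q(\hat S_t)\big).$$

The output $y$ consists of the selectors' coin outcomes. For every heuristic, each $\hat S_t$ is a function of the seed and the earlier outcomes. The sampler is therefore explicit, and the concatenation $\hat S$ of the sets $\hat S_t$ is a post-processing of $(\omega,y)$. As in Theorem 9, advanced composition and Lemma 7 show that the sampler is smooth for perfect oracles.

*Accuracy.* Use Lemma 8 with failure probability $\beta/R$ in each round. Except with probability $O(\beta)$, every selector meets its guarantee and $|q(\hat S_t)-q(P_t)|\le2\alpha$ for all $q$ and $t$. Then, for every $q$,
$$q(\hat S)-q(T)\le\frac1R\sum_t\big(q_t(\hat S_t)-q_t(T)\big)+\frac E{\lambda b}\le2\alpha+\frac G{\sqrt R}+\frac E{\lambda b}.$$
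The second inequality uses (6) and $\min_x\sum_tq_t(x)\le\sum_tq_t(T)$. Closure under negation gives the same bound on the absolute difference.

Together with (1), the error on $S$ is $O(\alpha)$ once $b$ exceeds $EG\sqrt k/\alpha^2$ by a polylogarithmic factor. Up to such factors, this quantity is $m\sqrt d/\alpha^2$ in the SAT model and $m^{3/2}m_2/\alpha^2$ in the optimization model. Corollary 6 completes the proof. ∎

**Example: conjunctions.** For conjunctions on $\{0,1\}^d$ we have $m=m_2=d$. This gives the last two rows of the table in Section 1.1.

## 6 A Generic Reduction for Certifiable Heuristics

The results so far need a swap test. For certifiable heuristics, the next theorem needs no structure from the algorithm. Like PRSMA, it takes time polynomial in $1/\delta$.

**Theorem 12.** Let $\delta\le1/2$, and let $\mathcal A$ be an algorithm on $b$ records that is $(1,\delta)$-private with every perfect oracle. Let $t=\lceil\ln(1/\delta)\rceil$ and $n\ge600bt/\varepsilon$. There is an algorithm on $n$ records with the following properties.

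- It runs $\mathcal A$ at most $\tilde O(1/\delta)$ times and solves one linear program of size $\mathrm{poly}(b,1/\delta)$.
- It is $(\varepsilon,\delta)$-private with every certifiable heuristic.
- With a perfect oracle, it answers with probability at least $1/3$. Conditioned on answering, its output is distributed as that of $\mathcal A$ on a random subsample.

*Proof.* Put $K=30t$. We give a $(3,6\delta)$-private algorithm on a $b\times K$ array. Filling the array with a random subsample then gives $(\varepsilon,\delta)$-privacy, because $bK/n\le\varepsilon/20$.

A *trial* draws a uniform selection $z$ and runs $\mathcal A$ on $S[z]$. It *fails* if any call returns $\bot$. Fix a perfect oracle that agrees with the heuristic wherever the heuristic answers. A trial that does not fail gives the same output as it would with this oracle. For nonnegative weights $v$ on the cells, write $v(z)=\sum_{c\in z}v(c)$.

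*The algorithm.* Run $M$ trials. Compute the least total weight $\tau$ of a function $v$ that satisfies $v(z)\ge1$ for every failed trial. The test passes if $\tau+\mathrm{Lap}(1)\le t$. If it passes, then with probability $1/2$ run a fresh trial and output its result. In all other cases, including failure of the fresh trial, output $\bot$.

With a perfect oracle, $\tau=0$, which gives the third property. For any heuristic, changing a cell affects only the trials that contain it. So $\tau$ has sensitivity $1$ for fixed selections and coins, and the test is $1$-private.

*Datasets that pass.* Call $S$ *$s$-tame* if some $v$ of total weight at most $s$ satisfies
$$\Pr[\text{a trial fails and }v(z)<1]\le\delta.$$

Suppose $\tau\le2t$, and take a feasible $v$ of total weight exactly $2t$. Sample $D=\lceil17t\ln M\rceil$ cells independently in proportion to $v$, and give each draw weight $4t/D$. By a Chernoff bound, a given failed trial receives weight below $1$ with probability at most $e^{-D/(16t)}<1/M$. So some member of a fixed family of $(bK)^D$ weight functions, each of total weight $4t$, is feasible.

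If $S$ is not $4t$-tame, this happens with probability at most $(bK)^De^{-\delta M}$, which is at most $\delta$ for a suitable $M=\tilde O(1/\delta)$. Such an $S$ passes the test with probability at most $2\delta$. The privacy inequality for $S$ is then immediate on events that exclude $\bot$.

*Tame datasets.* Let $S$ be $4t$-tame. Adding weight $1$ to the changed cell shows that any neighbor $S'$ is $5t$-tame, say with weights $v$.

Fix an event $\Omega$ that excludes $\bot$. Let $g$ and $g'$ be its probabilities in a fresh trial on $S$ and $S'$. Let $P'$ be its probability in a trial on $S'$ with the perfect oracle. By the privacy of $\mathcal A$, conditioning on $c\in z$ raises $P'$ to at most $eP'+\delta$, for any cell $c$. Therefore
$$P'-g'\le\delta+\sum_c\frac{v(c)}K(eP'+\delta)\le P'/2+2\delta.$$
It follows that $g\le eP'+\delta\le2eg'+12\delta$. Including the test,
$$\Pr_S[\Omega]\le2e^2\Pr_{S'}[\Omega]+6\delta.$$
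The probability of $\bot$ always lies in $[1/2,1]$, and $2e^2<e^3$. This proves $(3,6\delta)$-privacy. ∎

## 7 A Barrier

All of our learners pay the sampling error of about $\varepsilon n$ records. We now show that this is necessary in the optimization model.

A *black-box* learner knows the domain, the names of the queries and the separator set. It accesses the class only by evaluating queries and calling the heuristic, and it must work for every such class. The optimization-model learners here and in [NRW19] are of this kind. Its *work* is the total number of evaluations, calls and points listed in calls. Other computation is free.

**Theorem 13.** There are constants $c,C>0$ for which the following holds. Let $\varepsilon\le1$, $0\le\delta\le\varepsilon^2$ and $\ell=\min\{m,\ln(1/\delta)\}$. Suppose that
$$Cm/\varepsilon\le n\le M\le2^{m/20}\qquad\text{and}\qquad\ell/\varepsilon\ge C\ln M.$$
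Consider a black-box learner with work at most $M$ that is $(\varepsilon,\delta)$-private with every certifiable heuristic. If it is an $(\alpha,1/10)$-minimizer with every perfect oracle, then
$$\alpha\ge c\min\Big\{1,\sqrt{\frac{m\ell}{\varepsilon n\ln M}}\Big\}.$$

The idea is to plant a good query that only large calls can detect. The heuristic then answers a large call only if it contains one of a few special records.

*Proof.* Set
$$t=\Big\lfloor\frac{\ell}{10\varepsilon}\Big\rfloor,\qquad s=\frac nt\ln(100M),\qquad\theta=\min\Big\{\frac14,\sqrt{\frac m{16s}}\Big\}.$$
For large $C$, the assumptions ensure that $m$ is large, that $1\le t\le n$, and that $\sqrt{m/n}\le\theta/4$. It suffices to prove $\alpha\ge\theta/2$, so suppose otherwise.

*The instance.* Let $\mathcal Q=\{0,1\}^m$ and $\mathcal X=\{e_1,\dots,e_m\}\cup[4^m]$, with $q(e_i)=q_i$. Draw a dataset $S$ of $n$ distinct uniform points from $[4^m]$, and draw a uniform $q^*\in\mathcal Q$. For $x\in[4^m]$, the values $q(x)$ are independent fair bits, except that $q^*(x)$ has mean $1/2-\theta$ when $x\in S$. The perfect oracle breaks ties lexicographically.

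By Hoeffding's inequality, with probability at least $0.99$, every $q(S)$ is within $\sqrt{m/n}$ of its mean. Then $q^*$ is the only $\alpha$-optimal query. With the perfect oracle, the learner thus outputs $q^*$ with probability at least $0.89$.

*The heuristic.* Let $P$ be a random set of $t$ records of $S$. The heuristic returns $\bot$ on any call that contains more than $s$ points of $S$ and no point of $P$. It agrees with the perfect oracle on all other calls, so it is certifiable.

The run on $S$ with the perfect oracle does not depend on the choice of $P$. A call with more than $s$ points of $S$ misses $P$ with probability at most $(1-s/n)^t\le1/(100M)$. So with the heuristic, the learner still outputs $q^*$ on $S$ with probability at least $0.88$.

Let $S'$ be $S$ with each record in $P$ replaced by $e_1$. We show that on $S'$ the learner outputs $q^*$ with probability at most $2^{-m/5}$.

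*Removing $P$.* Consider a modified experiment on $S'$. In it, $q^*$ is biased only on $S\setminus P$, and the heuristic refuses exactly the calls with more than $s$ points of $S\setminus P$. Given $S'$, this experiment does not depend on the identities of the points in $P$. It can be coupled with the real experiment until a point of $P$ is used. That event has probability at most $Mt/(4^m-n)\le2^{-m}$.

*Finding $q^*$.* In the modified experiment, define a *ghost run* in which unrefused calls minimize over $\mathcal Q\setminus\{q^*\}$ and evaluations of $q^*$ return $0$. This run does not depend on the values of $q^*$ on $[4^m]$.

Let $E_i$ be the event that the ghost run's $i$th action evaluates $q^*$, outputs $q^*$, or is an unrefused call whose true answer is $q^*$. The ghost run agrees with the modified run until the first such event. Hence $\bigcup_iE_i$ is exactly the event that $q^*$ is evaluated, returned or output in the modified run.

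If the values of $q^*$ were all fair, the modified run would be independent of the identity of $q^*$. Each $E_i$ would then have probability at most $(M+1)2^{-m}$.

Given everything except the values of $q^*$, the event $E_i$ depends on at most $s$ biased bits. Their likelihood ratio against fair bits has second moment at most $(1+4\theta^2)^s\le e^{m/4}$. By Cauchy–Schwarz,
$$\Pr[E_i]\le\sqrt{e^{m/4}(M+1)2^{-m}}.$$
The learner therefore outputs $q^*$ on $S'$ with probability at most
$$2^{-m}+(M+1)^{3/2}e^{m/8}2^{-m/2}\le2^{-m/5}.$$

*The contradiction.* The datasets $S$ and $S'$ differ in $t$ records. Apply group privacy for each fixed class and heuristic, and then average over the construction:
$$0.88\le e^{\varepsilon t}2^{-m/5}+te^{\varepsilon t}\delta.$$
The first term is at most $e^{m/10}2^{-m/5}$, which is below $1/10$ for large $m$. The second term vanishes if $\delta=0$. Otherwise $\delta\le\varepsilon^2$ bounds it by $\frac1{10}\ln(1/\delta)\,\delta^{2/5}\le\frac1{10}$. This is a contradiction. ∎

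## 8 Conclusion and Open Questions

A heuristic can be given private data without certificates and without any assumption about how it fails. For synthetic data with a SAT solver, this costs only logarithmic factors. For black-box learning with an optimization oracle, it changes the best dependence on $\varepsilon n$ from $1/\varepsilon n$ to $1/\sqrt{\varepsilon n}$.

Several gaps remain. Swap-and-Release uses a factor $\log^2(1/\delta)$ more records than its subsample, while the lower bound forces only one power of $\log(1/\delta)$. The term $m^{3/2}/\varepsilon n$ in Theorem 9 is unmatched when $\varepsilon n<m^2$. Theorem 13 is a black-box bound and does not cover the SAT model. Finally, our accuracy theorems assume exact answers or correct mixing bounds. It would be valuable to know which kinds of approximation a heuristic can make while the algorithm remains accurate.

## References

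- [AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
- [BBD+24] A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. NeurIPS 2024.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BGH+23] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
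- [DS26] P. Dharangutte, A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
- [FDY22] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
- [GGH+14] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual query: practical private query release for high dimensional data. ICML 2014.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
- [HLM12] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [HRU13] J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.
- [JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science, 1986.
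- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Nea01] R. Neal. Annealed importance sampling. Statistics and Computing, 2001.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [NRVW20] S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. ICML 2020.
- [NRW19] S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS 2019.
- [SKS16] V. Syrgkanis, A. Krishnamurthy, R. Schapire. Efficient algorithms for adversarial contextual learning. ICML 2016.
- [SS25] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. Preprint, 2025.
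- [Sto85] L. Stockmeyer. On approximation algorithms for #P. SIAM Journal on Computing, 1985.
- [VTB+20] G. Vietri, G. Tian, M. Bun, T. Steinke, Z. S. Wu. New oracle-efficient algorithms for private synthetic data release. ICML 2020.
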